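# Sharp tail thresholds for data reuse in high-dimensional SGD on isotropic least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much reuse of data the high-dimensional limit of stochastic gradient descent (SGD) tolerates when the features have finite variance but no fourth moment. The setting is noiseless least squares with an isotropic Gaussian ground truth, iid symmetric features of tail index $\alpha\in(2,4)$, a stepsize below the Gaussian stability threshold, and a number of steps proportional to the dimension $d$. Suppose SGD samples with replacement from order $d^{1+\kappa}$ points. The risk at a fixed time converges to the one-pass Volterra value if $\alpha$ lies above an explicit piecewise linear function of $\kappa$, which has infinitely many corners. Below this function the risk grows at least like a power of $d$. For $\kappa=0$ it diverges for every such $\alpha$, within any fixed fraction of an epoch. After $E\ge2$ shuffled epochs on order $d$ points, the risk matches that for Gaussian data if $\alpha>8E/(2E+1)$, and has exact order $d^{8E/\alpha-2E-1}$ if $8/3<\alpha<8E/(2E+1)$.

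## 1 Introduction

When SGD runs for a number of steps proportional to the dimension, its risk often follows a deterministic curve. Collins-Woodfin and Paquette [CP23] proved this for one-pass SGD on least squares, under subgaussian and Hanson–Wright assumptions. They point to two extensions. For independent entries, a sufficiently high finite moment should replace subgaussianity. Also, multi-pass SGD is streaming SGD for the empirical distribution, and on large datasets their simulations show it close to the one-pass curve.

In this article we show how far these two extensions can be made together. Heavy tails and data reuse trade off against each other, and in the isotropic model we find the exact boundary. Beyond it, SGD diverges at stepsizes for which homogenized SGD is stable.

**Stochastic gradient descent and the order of the data.** Given samples $(a_j,b_j)_{j\le n}$ and an *order* $(i_1,\dots,i_N)$, SGD is the recurrence
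$$x_k=x_{k-1}-\tfrac{\gamma}{d}\,(a_{i_k}\cdot x_{k-1}-b_{i_k})\,a_{i_k}.$$
In *one-pass* SGD the $i_k$ are distinct. In *random sample* SGD they are iid and uniform on $\{1,\dots,n\}$. In *shuffled* SGD with $E$ epochs, the order is a concatenation of $E$ permutations of $\{1,\dots,n\}$. The permutations may be equal (single shuffle), independent (random shuffle), or related in any other way.

**Data and stepsize assumptions.** All three theorems are stated under the following assumptions.

**Assumption 1.1.** The entries $a_{ji}$ of the vectors $a_j\in\mathbb R^d$ are iid copies of a fixed symmetric variable $\xi$ of variance $1$. For some $2<\alpha<4$ and $c_\xi>0$, we have $\mathbb P(|\xi|>x)\sim c_\xi x^{-\alpha}$ as $x\to\infty$.

**Assumption 1.2.** The labels are $b_j=a_j\cdot\tilde x$ with $\tilde x\sim N(0,I/d)$, and $x_0=0$. The order, the vectors $(a_j)$ and $\tilde x$ are independent.

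**Assumption 1.3.** The parameter $\gamma\in(0,2)$ is fixed.

The population risk is then $\mathscr P(x)=\frac12\|x-\tilde x\|^2$. The one-pass Volterra equation of [CP23] has the solution
$$\Psi(t)=\tfrac12e^{-\gamma(2-\gamma)t}.$$
For a given order, let $\Psi_G$ denote the expected risk of $x_N$ when $\xi$ is replaced by a standard Gaussian.

Limits are taken as $d\to\infty$. We write $X\gtrsim_{\mathbb P}Y$ if $Y/X$ is bounded in probability, and $X\asymp_{\mathbb P}Y$ if $X/Y$ is too.

**Sampling with replacement.** For $\kappa\ge0$ define
$$\alpha_*(\kappa)=\sup_{m\in\{1,2,\dots\}}\frac{4m\,(2-(m-1)\kappa)}{2m+1}.$$

**Theorem 1.4.** *Fix $\kappa\ge0$ and $r,T>0$. Run random sample SGD for $N=\lfloor Td\rfloor$ steps on $n=\lfloor rd^{1+\kappa}\rfloor$ samples.*

*(i) If $\alpha<\alpha_*(\kappa)$, there is $\rho=\rho(\alpha,\kappa)>0$ such that $\mathbb P(\mathscr P(x_N)\ge d^{\rho})\to1$.*

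*(ii) If $\alpha>\alpha_*(\kappa)$, then $\mathscr P(x_N)\to\Psi(T)$ in probability.*

The function $\alpha_*$ equals $8/3$ for $\kappa\ge1/3$, and it increases to $\alpha_*(0)=4$ as $\kappa\downarrow0$. Its graph has corners at
$$(\kappa,\alpha)=\Big(\frac1{m(m+2)},\ \frac{4(m+1)}{m+2}\Big),\qquad m=1,2,\dots$$
When $\kappa>0$, only a fraction $O(d^{-\kappa})$ of the steps revisit a sample. For every $\alpha\in(8/3,4)$ and small enough $\kappa$, these few steps destroy the limit.

**Shuffled epochs.**

**Theorem 1.5.** *Fix $E\ge2$ and $r>0$. Run shuffled SGD for $E$ epochs on $n=\lfloor rd\rfloor$ samples, so that $N=En$.*

*(i) If $\frac83<\alpha<\frac{8E}{2E+1}$, then $\mathscr P(x_N)\asymp_{\mathbb P}d^{\,8E/\alpha-2E-1}$.*

*(ii) If $\alpha>\frac{8E}{2E+1}$, then $\mathscr P(x_N)-\Psi_G\to0$ in probability.*

For example, take normalized Student features with three degrees of freedom, so $\alpha=3$. One pass follows $\Psi$, by Theorem 1.6 below. Two epochs give a risk of order $d^{1/3}$. Sampling with replacement from $d^{\beta}$ points diverges for $1\le\beta<9/8$ and follows $\Psi$ for $\beta>9/8$.

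**A criterion for general orders.** The exponents have a simple source. An entry of size $L\gg\sqrt d$ multiplies one coordinate of the error by about $L^2/d$ each time its sample is used. That coordinate starts at size $d^{-1/2}$. So a sample used $m$ times becomes visible in the risk once it has an entry of size
$$L_m=d^{(2m+1)/(4m)}.$$
Let $m_j$ be the number of uses of sample $j$, which we call its *multiplicity*. Up to a constant, the expected number of such entries is
$$\Lambda=d\sum_{j:\,m_j\ge1}L_{m_j}^{-\alpha}.$$

**Theorem 1.6.** *Consider deterministic orders with $N=O(d)$ and uniformly bounded multiplicities. If $\Lambda\to0$, then $\mathscr P(x_N)-\Psi_G\to0$ in probability.*

**Comparison to homogenized SGD.** Changing to the multi-pass diffusion of [PPAP22] does not account for the divergence. Let $\hat K$ be the empirical covariance and $\mathscr L$ the empirical risk. That diffusion is
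$$\mathrm dX_t=-\gamma\nabla\mathscr L(X_t)\,\mathrm dt+\gamma\sqrt{\tfrac2d\mathscr L(X_t)\hat K}\,\mathrm dB_t.$$
The drift of $\|X_t-\tilde x\|^2$ is $-2\gamma\mathscr L(X_t)(2-\frac\gamma d\operatorname{tr}\hat K)$, and $\frac1d\operatorname{tr}\hat K\to1$ in probability. So its risk is bounded in probability. In the regime of Theorem 1.4(i), neither diffusion approximates SGD.

The value $\alpha_*(0)=4$ cannot be raised. If instead $\mathbb E|\xi|^{2p}<\infty$ for some $p>2$, Rosenthal's inequality gives $\mathbb P(\gamma\|a_j\|^2>2d)=O(d^{-p/2})$. With probability tending to one, no step of the run then increases the risk.

**Discussion.** The closest earlier results are the positive theorems of [CP23] and [PPAP22]. The second assumes a design of bounded normalized operator norm, which excludes $\alpha<4$ when $n\asymp d$ [ABP09]. One-pass limits under finitely many moments are proved in [BGH23], with eight moments and a smooth covariance, and in [GJ25], with at least 24 moments and general losses. The latter also gives failures of universality, caused by localized initializations or occurring at the scale of fluctuations.

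For several passes, [FW26] derives a mean-field limit for multi-index models, and [DABR26] analyzes shuffled SGD on isotropic Gaussian data. A transition between the first and later epochs is known for worst-case nonsmooth convex losses [VKL25]. Heavy-tailed iterates can also arise from light-tailed data at stationarity [GSZ21], which is a different effect. We know of no earlier result that relates the admissible tail index to the amount of reuse.

The proofs borrow two ideas from random matrix theory. One is truncation combined with rank inequalities [BS10]. The other is the tree counting used for matrices with exploding moments [Zak06]. We apply the latter to products of order $d$ factors with arbitrary repetitions.

We do not treat general covariances, the critical values of $\alpha$, or shuffled SGD with $\alpha\le8/3$. The exponent $\rho$ in Theorem 1.4 is not claimed to be optimal.

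**Organization.** Section 2 derives the theorems from three estimates on matrix products. Section 3 proves those estimates.

## 2 Main argument of the proofs

Put $v_k=x_k-\tilde x$ and $Y_j=I-\frac\gamma da_ja_j^T$. Then
$$v_N=Mv_0,\qquad M=Y_{i_N}\cdots Y_{i_1},\qquad v_0\sim N(0,I/d).$$
We use the letter $M$ for the product along any *word*, meaning any sequence of sample labels of length $O(d)$. The lemmas hold for arbitrary sequences of words, and so they are uniform in the word. Constants may depend on all fixed parameters.

For matrices, $\|\cdot\|_p$ is the Schatten norm, so $\|\cdot\|_2$ is the Hilbert–Schmidt norm. If $M^G$ is the product with Gaussian data, then $2\Psi_G=\frac1d\mathbb E\|M^G\|_2^2$.

The first estimate compares traces. We apply it to truncations of $\xi$.

**Lemma 2.1.** *Take a deterministic word in which sample $j$ occurs $h_j\le h$ times, with $h$ fixed. Suppose all entries are independent, and those of $a_j$ are copies of a bounded symmetric variable $\xi_j$ with $\mathbb E\xi_j^2\le1$. For the samples that occur, set*
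$$\omega_j=1-\mathbb E\xi_j^2+\sum_{l=2}^{h_j}d^{1-l}\,\mathbb E\xi_j^{2l}.$$
*Then $|\frac1d\mathbb E\operatorname{tr}M^G|\le C$, and*
$$\Big|\tfrac1d\mathbb E\operatorname{tr}M-\tfrac1d\mathbb E\operatorname{tr}M^G\Big|\le C\Big(\exp\Big(\tfrac Cd\sum_j\omega_j\Big)-1\Big).$$

Next we replace $M$ by a contraction, at the cost of a perturbation of small rank. Fix $\theta\in(1/\alpha,1/2)$. Let $\hat a_j$ be $a_j$ with all entries of modulus above $d^\theta$ set to zero, and define $\hat Y_j$ and $\hat M$ from these vectors. Put $Y_j^\circ=\hat Y_j$ if $\gamma\|\hat a_j\|^2\le2d$, and $Y_j^\circ=I$ otherwise. Each $Y_j^\circ$ is a contraction, and so is the corresponding product $M^\circ$.

Since $\gamma<2$, Bernstein's inequality gives $\mathbb P(\gamma\|\hat a_j\|^2>2d)\le\exp(-cd^{1-2\theta})$. Also $\mathbb P(\hat a_j\ne a_j)\le Cd^{1-\alpha\theta}\to0$. Each altered factor changes the product by a matrix of rank at most two. Hence
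$$\mathbb P(\hat M\ne M^\circ)\to0,\qquad \mathbb E\operatorname{rank}(M-M^\circ)=o(d).\tag{2.1}$$

We use small rank in two ways. First, if $B$ is a contraction and $\Pi$ is the orthogonal projection onto the range of $A-B$, then $(I-\Pi)A=(I-\Pi)B$. So
$$\|Av\|^2\ge\|Bv\|^2-\|\Pi Bv\|^2,\qquad\|\Pi B\|_2^2\le\operatorname{rank}(A-B).\tag{2.2}$$
Second, $\sum_i|R_{ii}|\le\|R\|_1\le(\operatorname{rank}R)^{1-1/p}\|R\|_p$ for any matrix $R$. Suppose the law of $R$ is invariant under permutations of the coordinates, as it is for all our products. Then for fixed $p>1$,
$$\operatorname{rank}R=o_{\mathbb P}(d)\ \text{ and }\ \|R\|_p^p=O_{\mathbb P}(d)\quad\Longrightarrow\quad R_{11}\to0\text{ in probability}.\tag{2.3}$$
Indeed, $\mathbb P(|R_{11}|>\epsilon)\le\mathbb E\min\{1,\|R\|_1/(\epsilon d)\}$.

**Lemma 2.2.** *(a) For deterministic words with bounded multiplicities, $\frac1d\|M^\circ\|_2^2-2\Psi_G\to0$ in $L^1$.*

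*(b) Suppose the word is deterministic with multiplicities at most two, or consists of iid uniform labels from at least $cd$ samples. Then there is $c_0\in(0,\frac12]$ such that, with probability tending to one,*
$$M^\circ_{11}\ge2c_0,\qquad\|Me_1\|\ge c_0,\qquad\|M^Te_1\|\ge c_0.$$

Part (b) requires no upper bound on $M$. This matters because we use it for products that themselves diverge.

**Lemma 2.3.** *Let $\alpha>8/3$ and $q=\alpha/(8-2\alpha)$, so that $q>1$. For deterministic words without repetition, $\|M\|_{2q}^{2q}=O_{\mathbb P}(d)$.*

We now prove the positive result.

*Proof of Theorem 1.6.* Let $\bar M$ be the product obtained by setting to zero the entries of $a_j$ of modulus above $L_{m_j}$. Then $\mathbb P(\bar M\ne M)\le C\Lambda\to0$.

We apply Lemma 2.1 to $\bar M^T\bar M$, for which $h_j=2m_j$. Let $m=m_j$ and $2\le l\le2m$. Splitting at $\xi^2=d$ gives
$$d^{1-l}\mathbb E[\xi^{2l};|\xi|\le L_m]\le\mathbb E[\xi^2\min(1,\xi^2/d)]+d^{1-2m}\mathbb E[\xi^{4m};|\xi|\le L_m].$$
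The first term tends to zero. Since $4m>\alpha$, the second is at most $Cd^{1-2m}L_m^{4m-\alpha}=Cd^2L_m^{-\alpha}$. Thus $\frac1d\sum_j\omega_j\le o(1)+C\Lambda$, and
$$\tfrac1d\mathbb E\|\bar M\|_2^2=2\Psi_G+o(1)=O(1),\qquad\text{so that}\qquad\|M\|_2^2=O_{\mathbb P}(d).\tag{2.4}$$

As $L_m>d^\theta$, the rank bound in (2.1) also holds for $\bar M-M^\circ$. Let $\Pi$ project onto the range of this matrix. By (2.2), $\mathbb E\|\Pi M^\circ v_0\|^2\to0$ and
$$D=\|\bar Mv_0\|^2-\|M^\circ v_0\|^2+\|\Pi M^\circ v_0\|^2\ge0.$$
By (2.4) and Lemma 2.2(a), $\mathbb ED\to0$. Hence $\|\bar Mv_0\|^2-\|M^\circ v_0\|^2\to0$ in $L^1$.

Given $M^\circ$, the variable $\|M^\circ v_0\|^2$ has mean $\frac1d\|M^\circ\|_2^2$ and variance at most $2/d$. Lemma 2.2(a) completes the proof. ∎

For the lower bounds, we view $v_N$ as a polynomial in a single entry of the data. If sample $j$ is used exactly $m$ times, write
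$$M=M_{j,m}\,Y_j\,M_{j,m-1}\cdots M_{j,1}\,Y_j\,M_{j,0}.$$
The factors $M_{j,l}$ do not involve $a_j$. We call $M_{j,0}$ and $M_{j,m}$ the *outer* factors, and the others *inner*. Let $\mathcal G_{j,i}$ be the event that
$$\|M_{j,m}e_i\|\ge c_0,\qquad\|M_{j,0}^Te_i\|\ge c_0,\qquad|(M_{j,l})_{ii}|\ge c_0\quad\text{for }0<l<m.$$

**Lemma 2.4.** *Fix $m\ge1$. Let $J$ be a set of samples of multiplicity $m$, determined by the order and nonempty with probability tending to one. Suppose that*
$$\beta:=\frac1{|J|}\sum_{j\in J}\mathbb P(\mathcal G_{j,1}^c\mid\text{order})\to0\quad\text{in probability}.$$
*Then $\mathscr P(x_N)\gtrsim_{\mathbb P}(|J|d)^{4m/\alpha}\,d^{-2m-1}$.*

*Proof.* Condition on an order for which $J\ne\emptyset$. Fix $s,\epsilon\in(0,1)$. Put $L=s(|J|d)^{1/\alpha}$ and $p=\mathbb P(|\xi|>L)$, so that $|J|dp\to c_\xi s^{-\alpha}$.

Fix $j\in J$ and $i\le d$, and write $t=a_{ji}$. The matrix $Y_j$ is quadratic in $t$, with leading coefficient $-\frac\gamma de_ie_i^T$. So $v_N$ is a polynomial in $t$ of degree at most $2m$, and the coefficient of $t^{2m}$ is
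$$A=\big(-\tfrac\gamma d\big)^m\,(e_i^TM_{j,0}v_0)\prod_{l=1}^{m-1}(M_{j,l})_{ii}\;M_{j,m}e_i.$$
Given the vectors $(a_j)$, the variable $e_i^TM_{j,0}v_0$ is Gaussian. On $\mathcal G_{j,i}$ its variance is at least $c_0^2/d$. Hence $\|A\|\ge c\epsilon d^{-m-1/2}$ outside an event of probability at most $\mathbb P(\mathcal G_{j,1}^c)+\epsilon$. This event is independent of $t$.

When $A\ne0$, the scalar polynomial $v_N\cdot A/\|A\|$ has leading coefficient $\|A\|$. Its complex roots $z_1,\dots,z_{2m}$ are independent of $t$, and
$$\|v_N\|\ge\|A\|\prod_{l=1}^{2m}\big||t|-|z_l|\big|.$$
Given $|t|>L$, the distribution function of $|t|/L$ converges uniformly to that of a Pareto law, whose density is at most $\alpha$. So all $2m$ factors exceed $\epsilon L$ with conditional probability at least $1-C\epsilon-o(1)$.

Now either no entry of a sample in $J$ exceeds $L$ in modulus, or some entry does. A union bound over $(j,i)$ gives
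$$\mathbb P\big(\|v_N\|<c\,\epsilon^{2m+1}L^{2m}d^{-m-1/2}\big)\le(1-p)^{|J|d}+|J|dp\,\big(\beta+C\epsilon+o(1)\big).$$
The right side tends in probability to $\exp(-c_\xi s^{-\alpha})+Cc_\xi s^{-\alpha}\epsilon$. Choose $s$ small, and then $\epsilon$ small. ∎

Independent label noise would only shift the conditional mean of the Gaussian factor in $A$. So the lower bounds in Theorems 1.4(i) and 1.5(i) hold with label noise as well.

*Proof of Theorem 1.5.* Condition on the permutations. Every multiplicity equals $E$, so $\Lambda\asymp d^{2-\alpha(2E+1)/(4E)}$. Part (ii) follows from Theorem 1.6.

In part (i), the exponent of Lemma 2.3 satisfies $1<q<E$. Let $M^{(1)},\dots,M^{(E)}$ be the products over the epochs. Hölder's inequality and the monotonicity of Schatten norms give
$$\|M\|_2\le\prod_{e=1}^E\|M^{(e)}\|_{2E}\le\prod_{e=1}^E\|M^{(e)}\|_{2q}=O_{\mathbb P}(d^{E/(2q)}).$$
Averaging over $v_0$, we get $\mathscr P(x_N)=O_{\mathbb P}(d^{E/q-1})$. Here $E/q-1=8E/\alpha-2E-1$.

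For the lower bound, we use Lemma 2.4 with $m=E$ and $J=\{1,\dots,n\}$. Lemma 2.2(b) handles the outer factors.

An inner factor $W$ runs over the end of one epoch and the start of the next. So it is a product of two words without repetition, and its multiplicities are at most two. By Hölder's inequality and Lemma 2.3, $\|W\|_q^q=O_{\mathbb P}(d)$. Then (2.1) and (2.3) give $W_{11}-W_{11}^\circ\to0$ in probability. By Lemma 2.2(b), $W_{11}\ge c_0$ with probability tending to one.

Thus $\beta\to0$, and Lemma 2.4 gives the lower bound $(nd)^{4E/\alpha}d^{-2E-1}$. ∎

With replacement, the inner factors may themselves diverge. We therefore look for a sample whose uses all fall in a short window. The length is chosen so that a typical window is harmless, while some window in the run is not.

*Proof of Theorem 1.4.* For $\lambda\ge0$ define
$$f_m(\lambda)=2+\kappa-m(\kappa+\lambda)-\alpha\,\frac{2m+1}{4m},\qquad F(\lambda)=\sup_{m\ge1}f_m(\lambda).$$
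Consider a word of $O(d^{1-\lambda})$ iid uniform labels from $n$ or $n-1$ samples. The expected number of samples used at least $m$ times is $O(d^{1+\kappa-m(\kappa+\lambda)})$. If $\kappa+\lambda>0$, the multiplicities are therefore bounded by a constant with probability tending to one. The samples of multiplicity $m$ contribute $O(d^{f_m(\lambda)})$ to the mean of $\Lambda$. Conditioning on the word, we conclude that
$$\text{if }\kappa+\lambda>0\text{ and }f_m(\lambda)<0\text{ for all }m,\text{ then Theorem 1.6 and (2.4) apply.}\tag{2.5}$$

*Part (ii).* The hypothesis forces $\kappa>0$ and gives $f_m(0)<0$ for all $m$. By (2.5), $\mathscr P(x_N)-\Psi_G\to0$ in probability.

Delete the steps that revisit a sample. Their expected number is at most $N^2/n=o(d)$. By (2.2), each deletion changes $\|M^\circ\|_2^2$ by at most one. So by Lemma 2.2(a), $\Psi_G$ changes by $o_{\mathbb P}(1)$. The remaining word has no repetition and has length $N'=N-o_{\mathbb P}(d)$. For it,
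$$2\Psi_G=\Big(1-\frac{2\gamma}d+\frac{\gamma^2(d+2)}{d^2}\Big)^{N'}\to2\Psi(T).$$

*Part (i).* Now some $f_m(0)$ is positive, so $F(\lambda)>0$ for small $\lambda>0$. On the other hand,
$$f_m(\tfrac12)\le1-\frac m2-\frac1{2m}-\frac{\alpha-2}2\le-\frac{\alpha-2}2<0.$$
The function $F$ is finite, convex and strictly decreasing, so it has a zero $\lambda_0\in(0,\frac12)$. Take $\lambda\in(\lambda_0,\frac12)$ close enough to $\lambda_0$ that $-\lambda<F(\lambda)<0$. Then choose $m$ with $f_m(\lambda)+\lambda>0$.

Let $\ell=d^{1-\lambda}$. Let $J$ be the set of samples used exactly $m$ times in the whole run, with first and last use at most $\ell$ steps apart. The number of possible sets of visiting times is $Z\asymp d\ell^{m-1}$, and
$$\mathbb P(j\in J)=Zn^{-m}(1-1/n)^{N-m}.$$
Hence
$$d\,\mathbb E|J|\asymp d^{\,f_m(\lambda)+\lambda+\alpha(2m+1)/(4m)}.\tag{2.6}$$
In particular $\mathbb E|J|\to\infty$, because $\alpha>2$. For $j\ne j'$,
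$$\mathbb P(j,j'\in J)\le Z^2n^{-2m}(1-2/n)^{N-2m}\le(1+o(1))\,\mathbb P(j\in J)^2.$$
By Chebyshev's inequality, $|J|/\mathbb E|J|\to1$ in probability.

Condition on a set of visiting times that puts $j$ in $J$. The remaining labels are iid and uniform on the other $n-1$ samples. Lemma 2.2(b) handles the outer factors.

An inner factor $W$ has length at most $\ell$. Since $F(\lambda)<0$, (2.5) gives $\|W\|_2^2=O_{\mathbb P}(d)$. Also $\operatorname{rank}(W-I)\le\ell=o(d)$. So (2.3) shows that $W_{11}\to1$ in probability.

These statements are uniform in the visiting times. Summing over those times and over $j$ gives
$$\mathbb E\sum_{j\in J}\mathbb P(\mathcal G_{j,1}^c\mid\text{order})=o(\mathbb E|J|).$$
Thus $\beta\to0$ in probability. Lemma 2.4 and (2.6) yield
$$\mathscr P(x_N)\gtrsim_{\mathbb P}d^{\,4m(f_m(\lambda)+\lambda)/\alpha}.$$
Take $\rho$ to be half of this positive exponent. ∎

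## 3 Controlling the matrix products

We use two standard inequalities.

The first is the Efron–Stein inequality [BLM13, Section 3.1]. Let $f$ be a function of independent variables, and let $f_j$ be any function not depending on the $j$-th variable. Then $\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2$.

The second is the Araki–Lieb–Thirring inequality [Ara90]. For positive semidefinite $A,B$ and real $q\ge1$,
$$\operatorname{tr}(B^{1/2}AB^{1/2})^q\le\operatorname{tr}(A^qB^q).\tag{3.1}$$

### 3.1 Traces of products with repetitions

*Proof of Lemma 2.1.* Expand the product, choosing either $I$ or $-\frac\gamma da_ja_j^T$ at each position. A choice of $s\ge1$ rank-one terms, with labels $j_1,\dots,j_s$, contributes to the trace
$$\big(-\tfrac\gamma d\big)^s\sum_{c_1,\dots,c_s=1}^d\ \prod_{k=1}^sa_{j_kc_k}\,a_{j_kc_{k+1}},\qquad c_{s+1}=c_1.$$
Call the $2s$ factors in this product *legs*. We expand its expectation in joint cumulants, as a sum over partitions of the legs.

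A block contributes zero unless it has even size and all its legs have the same label $j$ and the same column index. In that case it contributes the cumulant $\operatorname{cum}_{|B|}(\xi_j)$. The blocks thus identify the indices $c_1,\dots,c_s$ into some number $n_c$ of classes, and the sum over indices gives $d^{n_c}$.

A *configuration* consists of a nonempty set of active samples and, for each active $j$, a choice of $s_j\ge1$ of its positions and a partition of its $2s_j$ legs into even blocks. Let $n_a$ be the number of active samples and $n_b$ the number of blocks. Then
$$\tfrac1d\mathbb E\operatorname{tr}M=1+\sum_{\text{configurations}}d^{\,n_a+n_c-n_b-1}\prod_{j\text{ active}}\frac{(-\gamma)^{s_j}}d\,w_j,\qquad w_j=\prod_{B\text{ block of }j}d^{1-|B|/2}\operatorname{cum}_{|B|}(\xi_j).$$

Form the bipartite multigraph whose vertices are the active samples and the index classes, with one edge for each block. It is connected, because $j_k$ is adjacent to the classes of both $c_k$ and $c_{k+1}$. Hence $n_a+n_c\le n_b+1$. So the factor $d^{n_a+n_c-n_b-1}$ is at most one, and it does not depend on the laws of the entries.

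For Gaussian entries, the weight $w_j^G$ equals one if all blocks of $j$ are pairs, and zero otherwise. We claim that $|w_j-w_j^G|\le C\omega_j$.

If all blocks are pairs, this follows from $w_j=(\mathbb E\xi_j^2)^{s_j}$. Otherwise, write $|B|=2l_B$ and $l=1+\sum_B(l_B-1)$, so that $2\le l\le h_j$. We have $|\operatorname{cum}_{2l_B}(\xi_j)|\le C\,\mathbb E\xi_j^{2l_B}$. Hölder's inequality for the subprobability measure $\xi_j^2\,\mathrm d\mathbb P$ then gives
$$|w_j|\le C\prod_B\mathbb E\big[\xi_j^2(\xi_j^2/d)^{l_B-1}\big]\le C\,\mathbb E\big[\xi_j^2(\xi_j^2/d)^{l-1}\big]\le C\omega_j.$$
This proves the claim, and it implies
$$\Big|\prod_{j\text{ active}}w_j-\prod_{j\text{ active}}w_j^G\Big|\le\prod_{j\text{ active}}(1+C\omega_j)-1.$$

For each sample, the sum of $\gamma^{s_j}$ over its choices of positions and partition is at most a constant $C_1$. Summing over the sets of active samples, we obtain
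$$\Big|\tfrac1d\mathbb E\operatorname{tr}M-\tfrac1d\mathbb E\operatorname{tr}M^G\Big|\le\prod_j\Big(1+\tfrac{C_1}d(1+C\omega_j)\Big)-\prod_j\Big(1+\tfrac{C_1}d\Big).$$
In the same way, $|\frac1d\mathbb E\operatorname{tr}M^G|\le\prod_j(1+C_1/d)$. Only $O(d)$ samples occur in the word, so both bounds of the lemma follow. ∎

### 3.2 Products of contractions

*Proof of Lemma 2.2(a).* For entries truncated at $d^\theta$, we have $\omega_j\to0$ for every fixed $h$. Apply Lemma 2.1 to $\hat M^T\hat M$ and to its square. This gives
$$\tfrac1d\mathbb E\|\hat M\|_2^2=2\Psi_G+o(1),\qquad\mathbb E\big(\tfrac1d\|\hat M\|_2^2\big)^2\le\tfrac1d\mathbb E\operatorname{tr}(\hat M^T\hat M)^2\le C.\tag{3.2}$$
By (2.1) and Cauchy–Schwarz, $\frac1d\mathbb E\|M^\circ\|_2^2=2\Psi_G+o(1)$.

Deleting sample $j$ changes $M^\circ$ by a matrix of rank at most $m_j$. Both products are contractions, so by (2.2) the value of $\|M^\circ\|_2^2$ changes by at most $m_j$. The Efron–Stein inequality bounds the variance of $\frac1d\|M^\circ\|_2^2$ by $d^{-2}\sum_jm_j^2$, which tends to zero. ∎

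*Proof of Lemma 2.2(b).* We show that $M^\circ_{11}$ concentrates, and then bound its mean from below in each case. Let $N$ be the length of the word.

*Concentration given the word.* Fix a sample $j$ of multiplicity $m$, and write $M^\circ=Q_mY_j^\circ Q_{m-1}\cdots Y_j^\circ Q_0$. Suppose $Y_j^\circ\ne I$. Expanding according to the first and the last use at which the rank-one term is chosen gives
$$M^\circ-Q_m\cdots Q_0=\frac1d\sum_{1\le l\le l'\le m}c_{ll'}\,(Q_m\cdots Q_{l'})\,\hat a_j\hat a_j^T\,(Q_{l-1}\cdots Q_0).$$
Here $c_{ll}=-\gamma$. For $l<l'$ we have $c_{ll'}=\frac{\gamma^2}d\hat a_j^TQ\hat a_j$ for some contraction $Q$. So $|c_{ll'}|\le4$ in all cases.

The two products in parentheses are contractions independent of $a_j$. Moreover, $\mathbb E(\hat a_j\cdot z)^4\le3+d^{2\theta}$ whenever $\|z\|\le1$. By Cauchy–Schwarz, the $(1,1)$ entry of the left side has second moment at most $Cm^4d^{2\theta-2}$. The Efron–Stein inequality gives
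$$\operatorname{Var}(M_{11}^\circ\mid\text{word})\le Cd^{2\theta-2}\sum_jm_j^4.$$
In both cases of the lemma, $\mathbb E\sum_jm_j^4=O(d)$. So this variance tends to zero in mean.

*The mean, for multiplicities at most two.* Let $\sigma^2\le1$ be the variance of a truncated entry, and put $H_j=\hat a_j\hat a_j^T-\sigma^2I$. Expand $\hat M$ using
$$\hat Y_j=(1-\gamma\sigma^2/d)I-\tfrac\gamma dH_j.$$
A term has mean zero unless each $H_j$ appears in it either twice or not at all. Such a term has a positive coefficient. Any two entries of $H_j$ have nonnegative covariance, by independence and symmetry. So every term contributes nonnegatively to $\mathbb E\hat M_{11}$, and
$$\mathbb E\hat M_{11}\ge(1-2/d)^N\ge c.$$
By (3.2) and symmetry of the coordinates, $\mathbb E\hat M_{11}^2\le C$. Then (2.1) gives $\mathbb EM^\circ_{11}\ge c-o(1)$.

*The mean, for iid labels.* By symmetry of the coordinates,
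$$\phi:=\mathbb E[M_{11}^\circ\mid\text{word}]=\tfrac1d\mathbb E[\operatorname{tr}M^\circ\mid\text{word}].$$
Since $\|Y_j^\circ-I\|_1\le2$, changing one label changes $\phi$ by at most $4/d$. Hence $\operatorname{Var}\phi=O(1/d)$.

Let $S$ be the average of $Y_j^\circ$ over the available samples. Then $\mathbb E\phi=\frac1d\mathbb E\operatorname{tr}S^N$. The matrix $I-S$ is positive semidefinite with trace at most $2$. So at least half the eigenvalues of $S$ are at least $1-4/d$. At most one is negative, and that one is at least $-1$. Therefore
$$\mathbb E\phi\ge\tfrac12(1-4/d)^N-\tfrac1d\ge c.$$

*Conclusion.* In both cases, $M^\circ_{11}\ge2c_0$ with probability tending to one, for a suitable $c_0$. Let $\Pi$ project onto the range of $M-M^\circ$. By symmetry of the coordinates, (2.1) and (2.2),
$$\mathbb E\|\Pi M^\circ e_1\|^2=\tfrac1d\mathbb E\|\Pi M^\circ\|_2^2\to0.$$
Then (2.2) gives $\|Me_1\|^2\ge(M_{11}^\circ)^2-o_{\mathbb P}(1)$. The bound for $M^T$ follows by reversing the word. ∎

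### 3.3 Schatten norms of one pass

*Proof of Lemma 2.3.* Fix $R\ge1$ and set to zero all entries of modulus above $Rd^{2/\alpha}$. This changes the product with probability at most $CR^{-\alpha}$. It therefore suffices to show that $\mathbb E\|M\|_{2q}^{2q}\le C_Rd$ for the truncated data.

Note that $4q>\alpha$ and $8q/\alpha=2q+1$. So a truncated entry has $4q$-th absolute moment at most $C_Rd^{8q/\alpha-2}=C_Rd^{2q-1}$. Rosenthal's inequality for sums of independent nonnegative variables gives
$$\mathbb E\|a_j\|^{4q}\le C\big(d^{2q}+d\,\mathbb E|a_{j1}|^{4q}\big)\le C_Rd^{2q}.$$

The matrix $|Y_j|^{2q}$ has $d-1$ eigenvalues equal to one, and its last eigenvalue is $|1-\gamma\|a_j\|^2/d|^{2q}$. So its expected trace is at most $d+C_R$. Its expectation commutes with all signed permutation matrices, and hence is a multiple of $I$. Thus
$$\mathbb E|Y_j|^{2q}\preceq(1+C_R/d)\,I.$$

Let $M_k$ be the product of the first $k$ factors, and put $G_k=M_kM_k^T$. Then $G_k=Y_{i_k}G_{k-1}Y_{i_k}$ has the same spectrum as $G_{k-1}^{1/2}Y_{i_k}^2G_{k-1}^{1/2}$. The word has no repetition, so $Y_{i_k}$ is independent of $G_{k-1}$. By (3.1),
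$$\mathbb E\operatorname{tr}G_k^q\le\mathbb E\operatorname{tr}\big(|Y_{i_k}|^{2q}G_{k-1}^q\big)\le(1+C_R/d)\,\mathbb E\operatorname{tr}G_{k-1}^q.$$
Since $\operatorname{tr}G_0^q=d$ and there are $O(d)$ steps, the bound follows. ∎
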